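# Convergence of regularized solution sets in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the efficient solution sets of a set optimization problem converge when a strictly convex term is added to the objective and then gradually removed. The objective is a continuous compact-valued map from a convex body in $\mathbb R^d$ to $\mathbb R^m$, and its values are compared by the lower set order of a closed convex pointed solid cone. For convex problems with $d\le2$ we prove that Tikhonov regularization always converges, and we identify the limit for scalar regularizers. For $d\ge3$ and $m\ge2$ this fails, and no problem-independent choice of vanishing regularizers repairs it: for every sequence of strictly convex maps tending uniformly to zero, there is a smooth convex problem whose regularized solutions diverge in both the decision space and the image space. The same holds for asymptotically constant regularizers with values of bounded diameter. In contrast, for $m\ge2$ we construct asymptotically constant set-valued regularizers under which the efficient sets converge to the whole weak efficient set, for every problem with convex values.

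*Key words and phrases.* Set optimization, Tikhonov regularization, Painlevé–Kuratowski convergence, Γ-convergence, stability.

## 1. Introduction

In set optimization a decision is judged by a whole set of outcomes; see [14]. The solutions usually form a large set, and a stability theorem has to control all of it. External stability requires that limits of perturbed solutions be solutions. Internal stability requires that every solution be reached in this way.

For vector problems, Huang [10] and Lalitha and Chatterjee [15] obtained such theorems in terms of Painlevé–Kuratowski convergence. Gutiérrez et al. [6] formulated the two notions for set optimization, and Karuna and Lalitha [12] developed them further. In [13], Karuna and Lalitha treated Γ-convergent objective maps. To obtain both halves of the convergence in the decision space, they assume that the limit map is strictly quasiconvex and that no efficient point shares its value, up to equivalence, with another point. Recently Han [8] studied the stability of approximate weak solutions under weaker compactness assumptions.

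The hypotheses of [13] can fail even for linear problems. However, every convex problem satisfies them once a strictly convex term is added. For scalar problems this is Tikhonov's method [20]: the minimizer of $f+\varepsilon g$ tends to the minimizer of $g$ over $\operatorname{argmin}f$. Anzellotti and Baldo [1] and Attouch [2] developed this selection principle within variational convergence. For vector problems, Chuong [5] and Boţ and Sonntag [4] proved convergence of individual regularized sequences and trajectories, and Hamada et al. [7] studied the solution set of a fixed strongly convex problem. To our knowledge, it has not been determined whether the regularized solution *sets* converge, even for two convex objectives.

We answer this question for continuous compact-valued maps $F$ from a convex body in $\mathbb R^d$ to $\mathbb R^m$.

1. If $d\le2$, $F$ is convex and $G$ is strictly convex, then the efficient sets of $F+\varepsilon G$ converge as $\varepsilon\downarrow0$ (Theorem 4.1).
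2. If $d\ge3$ and $m\ge2$, then every sequence of strictly convex maps $G_n$ tending uniformly to zero fails on some smooth convex problem. The $G_n$ may be set-valued and may change shape arbitrarily with $n$. It suffices that they become asymptotically constant and have values of bounded diameter (Theorem 5.1).
3. If $m\ge2$ and the diameters are allowed to grow, then one sequence of regularizers works for all problems with convex values. The limit is the weak efficient set, and no convexity in the decision variable is needed (Theorem 6.1).

In particular, a convex problem with two objectives and three variables cannot in general be regularized by a prescribed sequence of vector-valued terms, but it can be regularized by set-valued ones.

Section 2 contains the definitions and two lemmas. Section 3 gives a selection principle, and Section 4 proves convergence in the plane. Section 5 establishes the obstruction in higher dimensions. Section 6 constructs the universal regularizers, and Section 7 concludes.

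## 2. Preliminaries

Let $S\subseteq\mathbb R^d$ be compact and convex with nonempty interior. Let $K\subseteq\mathbb R^m$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. The set
$$\Lambda=\{\lambda:\langle\lambda,e\rangle=1,\ \langle\lambda,y\rangle\ge0\text{ for all }y\in K\}$$
is compact and convex, of dimension $m-1$. On the image space we use the norm $\|y\|=\max_{\lambda\in\Lambda}|\langle\lambda,y\rangle|$ and its Hausdorff distance $d_H$. Euclidean norms are written $|\cdot|$.

For nonempty compact sets, $A'\preceq^lA$ means $A\subseteq A'+K$, and $A'\prec^lA$ means $A\subseteq A'+\operatorname{int}K$. We write $A\sim^lA'$ if $A+K=A'+K$.

A *map* is always a $d_H$-continuous map $F:S\rightrightarrows\mathbb R^m$ with nonempty compact values. Put $D(F,F')=\max_x d_H(F(x),F'(x))$. If $D(F_n,F)\to0$, then $F_n$ Γ-converges to $F$ in the sense of [13], and all values lie in one compact set, as required there.

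**Definition 2.1.** A point $x\in S$ is *efficient* for $F$ if $F(u)\preceq^lF(x)$ implies $F(u)\sim^lF(x)$. It is *weak efficient* if no $u\in S$ satisfies $F(u)\prec^lF(x)$. The corresponding sets are $\mathrm{Eff}(F)$ and $\mathrm{WEff}(F)$. The values at efficient points are the *minimal sets*.

The sets $\{u:F(u)\preceq^lF(x)\}$ are compact. By Zorn's lemma each of them contains an efficient point. This is the *domination property*.

We write Li and Ls for the lower and upper Painlevé–Kuratowski limits. A sequence or family of sets *converges* if the two limits agree.

We use two standard scalarizations; see [9, 11]. Put
$$h_A(\lambda)=\min_{y\in A}\langle\lambda,y\rangle,\qquad
\psi(A',A)=\max_{y\in A}\min_{y'\in A'}\max_{\lambda\in\Lambda}\langle\lambda,y'-y\rangle ,$$
and $h_F(\lambda,x)=h_{F(x)}(\lambda)$. The number $\psi(A',A)$ is the least $t$ with $A'\preceq^lA+te$. Thus $A'\preceq^lA$ is equivalent to $\psi(A',A)\le0$, and $A'\prec^lA$ to $\psi(A',A)<0$. The function $\psi$ is 1-Lipschitz in each argument and monotone in the first, and $\psi(A,A)=0$. In particular $\mathrm{Eff}(F)\subseteq\mathrm{WEff}(F)$. If $A'+K$ is convex, separation gives
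$$\psi(A',A)=\max_{\lambda\in\Lambda}\big(h_{A'}(\lambda)-h_A(\lambda)\big).\tag{2.1}$$

**Definition 2.2.** A map $F$ is *convex* if
$$F(tx+(1-t)u)\preceq^l tF(x)+(1-t)F(u)\qquad(x,u\in S,\ 0<t<1).$$
It is *strictly convex* if, in addition, this holds with $\prec^l$ whenever $x\ne u$.

Equivalently, all sets $F(x)+K$ are convex and all functions $h_F(\lambda,\cdot)$, $\lambda\in\Lambda$, are convex, respectively strictly convex. For a probability measure $\mu$ on $\Lambda$, put $F^\mu=\int h_F(\lambda,\cdot)\,d\mu(\lambda)$.

**Lemma 2.1.** *If $F$ is convex, then $\mathrm{WEff}(F)=\bigcup_\mu\operatorname{argmin}F^\mu$. If $F$ is strictly convex, then also $\mathrm{Eff}(F)=\mathrm{WEff}(F)$.*

*Proof.* By (2.1), $x$ is weak efficient if and only if $\min_u\max_\mu(F^\mu(u)-F^\mu(x))\ge0$. The minimax theorem [19] gives the first assertion. In the strictly convex case, $x$ is the only minimizer of some $F^\mu$, so $F(u)\preceq^lF(x)$ forces $u=x$. □

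For a strictly convex map $G$, let
$$\omega(r)=\inf\Big\{h_G(\lambda,x)+h_G(\lambda,u)-2h_G\big(\lambda,\tfrac{x+u}2\big):\lambda\in\Lambda,\ x,u\in S,\ |x-u|\ge r\Big\}.$$
This function is nondecreasing, and positive for $r>0$.

Suppose that a continuous function $\chi$ on $S$ satisfies
$$\chi(x)+\chi(u)-2\chi\big(\tfrac{x+u}2\big)\ge\varepsilon\,\omega(|x-u|)\qquad(x,u\in S)\tag{2.2}$$
for some $\varepsilon>0$. Its minimizer $\bar x$ then satisfies $\chi(u)-\chi(\bar x)\ge\varepsilon\omega(|u-\bar x|)$. Hence
$$\varepsilon\,\omega(|u-\bar x|)\le2\|\chi'-\chi\|_\infty\quad\text{whenever }u\text{ minimizes }\chi'.\tag{2.3}$$

The next lemma shows that a regularized problem is stable under arbitrary, possibly nonconvex, errors.

**Lemma 2.2.** *Let $F$ be convex, $G$ strictly convex, and $F'$ any map with $2D(F',F)<\varepsilon\omega(r)$. Then $\mathrm{Eff}(F'+\varepsilon G)$ and $\mathrm{WEff}(F'+\varepsilon G)$ are within Hausdorff distance $r$ of $\mathrm{Eff}(F+\varepsilon G)$.*

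*Proof.* Write $\Phi=F+\varepsilon G$ and $\Phi'=F'+\varepsilon G$. For a compact set $A$, put $\chi_A=\psi(\Phi(\cdot),A)$ and $\chi_A'=\psi(\Phi'(\cdot),A)$. By (2.1), $\chi_A$ satisfies (2.2). Its unique minimizer $x_A$ is efficient for $\Phi$. By (2.3), all minimizers of $\chi'_A$ lie within $r$ of $x_A$.

Each $x\in\mathrm{WEff}(\Phi')$ minimizes $\chi'_A$ for $A=\Phi'(x)$. Conversely, each $x\in\mathrm{Eff}(\Phi)$ equals $x_A$ for $A=\Phi(x)$. By the domination property, $\chi_A'$ has a minimizer in $\mathrm{Eff}(\Phi')$. □

**Definition 2.3.** A sequence of strictly convex maps $G_n$ is *regularizing* if
$$\max_{x,u\in S}d_H(G_n(x),G_n(u))\to0,$$
and *vanishing* if $D(G_n,\{0\})\to0$. It is *convergent for $F$ in the decision space* if the sets $\mathrm{Eff}(F+G_n)$ converge. It is *convergent for $F$ in the image space* if the families $\{F(x):x\in\mathrm{Eff}(F+G_n)\}$ converge in the space of nonempty compact sets with metric $d_H$.

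Convergence in the decision space implies convergence in the image space. For a vanishing sequence, the latter means that the families of minimal sets of $F+G_n$ converge. A single-valued regularizing sequence becomes vanishing after subtraction of constants, which does not change the efficient sets.

**Remark 2.1.** A map $\Phi$ is strictly quasiconvex in the sense of [13] if $\Phi(u)\preceq^l\Phi(x)$ and $u\ne x$ imply $\Phi(tu+(1-t)x)\prec^l\Phi(x)$ for $0<t<1$. This holds for $\Phi=F+G$ when $F$ is convex and $G$ is strictly convex. Conversely, let $G$ be single-valued and let $f+G$ be strictly quasiconvex for every affine $f$. Choosing $f$ with $(f+G)(u)=(f+G)(x)$ shows that $G$ is strictly convex. This explains the class used in Definition 2.3.

We also recall the scalar form of Tikhonov's theorem [2, 20]. Let $H$ be convex and $g$ strictly convex, both continuous on $S$, and let $p_0$ minimize $g$ over $\operatorname{argmin}H$. Then the minimizer $x_\varepsilon$ of $H+\varepsilon g$ satisfies
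$$g(x_\varepsilon)\le g(p_0),\qquad x_\varepsilon\to p_0\quad(\varepsilon\downarrow0).\tag{2.4}$$

## 3. A selection principle

In this section we determine, in every dimension, the cluster points of Tikhonov regularization with a scalar regularizer. Let $g:S\to\mathbb R$ be continuous and strictly convex, and put
$$W=\mathrm{WEff}(F),\qquad P=\{x\in S:\ g(x)\le g(u)\text{ whenever }F(u)\preceq^lF(x)\}.$$

**Theorem 3.1.** *If $F$ is convex and $E_\varepsilon=\mathrm{Eff}(F+\varepsilon ge)$, then, as $\varepsilon\downarrow0$,*
$$\operatorname{cl}(W\cap P)\subseteq\mathrm{Li}\,E_\varepsilon\subseteq\mathrm{Ls}\,E_\varepsilon=W\cap\operatorname{cl}P .$$

*Proof.* By Lemma 2.1, $x\in E_\varepsilon$ if and only if
$$\psi(F(u),F(x))+\varepsilon\big(g(u)-g(x)\big)\ge0\qquad\text{for all }u\in S.\tag{3.1}$$
Hence $E_\varepsilon\subseteq P$ and $\mathrm{Ls}\,E_\varepsilon\subseteq W\cap\operatorname{cl}P$.

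Let $x\in P$ and $\chi=\psi(F(\cdot),F(x))$. The function $\chi$ is convex, and $x$ minimizes $g$ subject to $\chi\le0$. As in Lemma 2.2, the minimizer of $\chi+\varepsilon g$ lies in $E_\varepsilon$.

If $x\in W$, then $\min\chi=0$, and (2.4) gives $x\in\mathrm{Li}\,E_\varepsilon$. Since lower limits are closed, the first inclusion follows. If $x\notin W$, Slater's condition holds, so $x$ minimizes $r\chi+g$ for some $r\ge0$. Thus each point of $P\setminus W$ either lies in some $E_\varepsilon$ or is the minimizer of $g$ on $S$.

Now let $p\in W$ be the limit of points $x_k\in P$. If infinitely many $x_k$ lie in $W$, then $p\in\mathrm{Li}\,E_\varepsilon$. Otherwise $x_k\in E_{\varepsilon_k}$ for large $k$ and suitable $\varepsilon_k>0$. If $\liminf\varepsilon_k=0$, then $p\in\mathrm{Ls}\,E_\varepsilon$. If not, divide (3.1) by $\varepsilon_k$ and pass to a subsequence. For some $r\ge0$ we get
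$$r\psi(F(u),F(p))+g(u)-g(p)\ge0\qquad\text{for all }u\in S.$$
Therefore $p\in W\cap P\subseteq\mathrm{Li}\,E_\varepsilon$. □

The scalar theorem suggests the limit $\operatorname{cl}(W\cap P)$. The following example shows that this set can be too small.

**Example 3.1.** Let $S=[0,1]^2$, $K=\mathbb R^2_+$, $F(a,s)=\{(a^2/(1+s),-a)\}$ and $g(a,s)=a^2+s^2$. Then
$$W=\{a=0\}\cup\{a=1\}\cup\{s=1\},\qquad P=\{a>0\}\cup\{(0,0)\}.$$
So $\mathrm{Ls}\,E_\varepsilon=W$, whereas $\operatorname{cl}(W\cap P)$ omits the points $(0,s)$ with $0<s<1$.

## 4. Convergence in the plane

We now prove that the upper and lower limits agree when there are at most two variables. The regularizer may be set-valued, and $m$ is arbitrary.

**Theorem 4.1.** *Suppose that*

*(i) $d\le2$;*

*(ii) $F$ is convex;*

*(iii) $G$ is strictly convex.*

*Then the sets $E_\varepsilon=\mathrm{Eff}(F+\varepsilon G)$ converge as $\varepsilon\downarrow0$. If $G=ge$, the limit is $W\cap\operatorname{cl}P$.*

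*Proof.* We regard $S$ as a subset of $\mathbb R^2$ and take interiors and boundaries in $\mathbb R^2$. Assume that there is a point $p\in\mathrm{Ls}\,E_\varepsilon\setminus\mathrm{Li}\,E_\varepsilon$.

*Step 1: a triangle of scalar problems.* By Lemma 2.1, there are numbers $R_k\to\infty$ and measures $\mu_k$ such that the minimizers of $R_kF^{\mu_k}+G^{\mu_k}$ tend to $p$. We may assume that $\mu_k\to\mu$ weakly. Put
$$H_k=F^{\mu_k},\qquad H=F^\mu,\qquad g=G^\mu,\qquad C=\operatorname{argmin}H.$$
Since $h_F$ and $h_G$ are continuous on $\Lambda\times S$, we have $H_k\to H$ and $G^{\mu_k}\to g$ uniformly.

For a continuous convex function $\varphi$ on $S$, let $x[\varphi]$ be the minimizer of $\varphi+g$. By (2.3), $x[\cdot]$ is uniformly continuous for the supremum norm, and $x[R_kH_k]\to p$. In particular $p\in C$.

Let $p_0$ minimize $g$ on $C$. Since $x[RH]\in E_{1/R}$, (2.4) gives $p_0\in\mathrm{Li}\,E_\varepsilon$. Hence $p\ne p_0$, and so $g(p)>g(p_0)$. Choose $T_k\ge R_k$ and $\rho>0$ with $\operatorname{dist}(p,E_{1/T_k})\ge2\rho$. Let $U$ be the open disc with centre $p$ and radius $\rho$. After reducing $\rho$, we have $g>g(p_0)$ on $U\cap S$. Define
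$$X_k(\alpha,\beta)=x[\alpha H_k+\beta H]\quad\text{on}\quad\Delta_k=\{\alpha,\beta\ge0,\ \alpha+\beta\le T_k\}.$$

For large $k$, two sides of $\Delta_k$ are mapped outside $U$. On the side $\alpha=0$ this holds because $g(X_k)\le g(p_0)$. On the side $\alpha+\beta=T_k$, put $\nu=(\alpha\mu_k+\beta\mu)/T_k$. Then $\alpha H_k+\beta H=T_kF^\nu$ and $\|G^\nu-g\|_\infty\le\|G^{\mu_k}-g\|_\infty\to0$. By (2.3), the distance from $X_k$ to $E_{1/T_k}$ tends to zero uniformly on this side.

*Step 2: the third side tends to an arc.* Let $\gamma_k(\alpha)=X_k(\alpha,0)$. Take $u=\gamma_k(\alpha)$ and $v=\gamma_k(\alpha')$ with $\alpha<\alpha'$. Adding the two minimality inequalities gives $H_k(v)\le H_k(u)$. Hence $H_k(\frac{u+v}2)\le H_k(u)$, and minimality of $u$ gives $g(\frac{u+v}2)\ge g(u)$. Therefore
$$g(v)-g(u)\ge g(u)+g(v)-2g\big(\tfrac{u+v}2\big)\ge\omega(|u-v|).\tag{4.1}$$

For $\tau\in[0,1]$ there is thus a unique point $\zeta_k(\tau)$ on $\gamma_k$ at which $g$ equals $(1-\tau)g(\gamma_k(0))+\tau g(\gamma_k(T_k))$. By (4.1), the paths $\zeta_k$ are equicontinuous. We may assume that they converge uniformly to a path $\zeta$.

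The image $Z$ of $\zeta$ contains $p$. The function $g\circ\zeta$ is affine, and it is not constant because $g(p)>\min_Sg=g(\zeta(0))$. So $\zeta$ is injective and $Z$ is an arc. Its endpoints lie outside $U$ by Step 1, so $p$ is not an endpoint.

*Step 3: the images of the triangles become thin.* We claim that
$$\mathrm{Ls}\,X_k(\Delta_k)\subseteq Z\cup\partial C.\tag{4.2}$$
Let $X_k(\alpha_k,\beta_k)\to q$ along a subsequence. If $\alpha_k+\beta_k$ is bounded, then $\beta_k\|H-H_k\|_\infty\to0$. Hence $\gamma_k(\alpha_k+\beta_k)\to q$ and $q\in Z$.

Otherwise we may assume $\alpha_k+\beta_k\to\infty$. The point $X_k(\alpha_k,\beta_k)$ minimizes $(\alpha_kH_k+\beta_kH+g)/(\alpha_k+\beta_k)$, which tends uniformly to $H$. Thus $q\in C$. If $q\in\operatorname{int}C$, then $H$ is constant near $X_k(\alpha_k,\beta_k)$ for large $k$. This point is then a local minimizer of $\alpha_kH_k+g$, so it equals $\gamma_k(\alpha_k)$. Again $q\in Z$, and (4.2) follows.

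*Step 4: winding numbers.* Every planar arc is carried onto a segment by a homeomorphism of the plane [17]. Moreover $\partial C$ is nowhere dense, since $C$ is convex. Hence there is a compact arc $J\subseteq U$ whose endpoints $o_1,o_2$ lie outside $Z\cup\partial C$, and such that the homeomorphism takes $J$ and $Z$ to two segments crossing at one interior point.

By (4.2), $X_k(\Delta_k)$ misses $o_1$ and $o_2$ for large $k$. So the loop $X_k|_{\partial\Delta_k}$ is contractible in $\mathbb R^2\setminus\{o_1,o_2\}$.

On the other hand, up to reparametrization this loop consists of $\zeta_k$ followed by a path outside $U$. For large $k$, the straight-line homotopy from $\zeta_k$ to $\zeta$ misses $o_1$ and $o_2$, and the tracks of its endpoints miss $J$. The loop is therefore homotopic to $\zeta$ followed by a path that misses $J$. After straightening, this last loop crosses the segment $J$ exactly once. Its winding numbers about the two endpoints of $J$ differ by one, which is a contradiction.

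Thus $E_\varepsilon$ converges. Theorem 3.1 identifies the limit when $G=ge$. □

**Corollary 4.1.** *Assume the conditions of Theorem 4.1, and let $E$ be the limit. If $\varepsilon_n\downarrow0$ and $F_n$ are maps with $D(F_n,F)=o(\varepsilon_n)$, then the efficient and weak efficient sets of $F_n+\varepsilon_nG$ converge to $E$. The families of minimal sets converge to $\{F(x):x\in E\}$.*

*Proof.* Apply Lemma 2.2 and use the uniform convergence of $F_n+\varepsilon_nG$ to $F$. □

Unlike the corresponding results of [13], this corollary needs no strict quasiconvexity of $F$ and no passage to subsequences. The limit $E$ is a selection from $\mathrm{WEff}(F)$, as it is in the scalar case.

## 5. Divergence in higher dimensions

We first show by an explicit example that condition (i) of Theorem 4.1 cannot be dropped.

**Example 5.1.** Let $S=[0,1]^3$, $K=\mathbb R^2_+$, $e=(1,1)$ and $g(x)=|x|^2$. Put
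$$v_\pm(a)=\exp\Big(-\frac{2\pm\sin(1/a)}a\Big),\qquad v_\pm(0)=0,$$
$$b(a,s,t)=Ma^2+v_+(a)^2(1-s)^2+v_-(a)^2(1-t)^2 .$$
The functions $v_\pm$ are $C^\infty$. For $v=v_\pm$, completing a square shows that the second derivative of $v(a)^2(1-s)^2$ in a direction $(\xi,\xi')$ is at least $((v^2)''-8v'^2)(1-s)^2\xi^2$. So $b$ is convex for large $M$.

Let $f=(b,b-a)$. Then $E_\varepsilon=\mathrm{Eff}(f+\varepsilon ge)$ consists of the minimizers of $b-\theta a+\varepsilon g$ for $0\le\theta\le1$. These satisfy
$$\frac s{1-s}=\frac{v_+(a)^2}\varepsilon,\qquad\frac t{1-t}=\frac{v_-(a)^2}\varepsilon .$$
For large $j$ and $\varepsilon=\exp(-4j\pi)$, the point $(\frac1{j\pi},\frac12,\frac12)$ is stationary for a suitable $\theta\in[0,1]$. Hence $p=(0,\frac12,\frac12)$ lies in $\mathrm{Ls}\,E_\varepsilon$.

If points of $E_{\varepsilon_k}$ tend to $p$, taking logarithms gives $\sin(1/a_k)\to0$ and $\log(1/\varepsilon_k)-4/a_k\to0$. Then $\sin(\frac14\log\varepsilon_k)\to0$. This fails for some sequences $\varepsilon_k\downarrow0$, so $p\notin\mathrm{Li}\,E_\varepsilon$.

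The main result of this section shows that a different choice of regularizers does not help.

**Theorem 5.1.** *Suppose that*

*(i) $d\ge3$ and $m\ge2$;*

*(ii) $\{G_n\}$ is a regularizing sequence;*

*(iii) $\liminf_n\max_x\operatorname{diam}G_n(x)<\infty$.*

*Then there is a convex map $F$ for which $\{G_n\}$ is convergent neither in the decision space nor in the image space. The values of $F$ are $(m-1)$-dimensional Euclidean balls with $C^\infty$ centre and affine radius.*

*If $\{G_n\}$ is vanishing and $K=\mathbb R^m_+$, there is also a single-valued $C^\infty$ convex map for which convergence fails in the decision space and, when $m\ge3$, in the image space.*

The proof needs two lemmas. The first finds a region in which infinitely many of the regularizers decrease in the same directions. In these lemmas, $\|x\|_\infty$ denotes the maximum norm in the coordinates being constructed.

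**Lemma 5.1.** *Let $d\ge3$, and let $g_n$ be continuous strictly convex functions on $S$. After passing to a subsequence, there are affine coordinates $x=(a,y,z,w)\in\mathbb R^3\times\mathbb R^{d-3}$ such that $Q=\{\|x\|_\infty\le3\}\subseteq S$ and, for all $n$,*
$$g_n(u)<g_n(x)\quad\text{if }x,u\in Q\text{ and }y(x)-y(u)\ge\tfrac15\|x-u\|_\infty>0.\tag{5.1}$$

*Proof.* Take a $d$-simplex $\Sigma\subseteq\operatorname{int}S$. Along a subsequence, all $g_n$ attain their maximum over $\Sigma$ at the same vertex. Translate this vertex to the origin. Choose $c\in\operatorname{int}\Sigma$ and $t>0$ with $-tc\in\operatorname{int}S$.

For $x$ near $-tc$, the origin lies strictly between $x$ and the point $-x/t\in\Sigma$. Strict convexity gives $g_n(x)>g_n(0)=\max_\Sigma g_n$. Hence $g_n(u)<g_n(x)$ for every $u\ne x$ on a segment from $x$ to $\Sigma$. Consequently there are a ball $U\subseteq S$ about $-tc$ and an open cone $N\ni c$, both independent of $n$, such that $g_n(u)<g_n(x)$ whenever $x,u\in U$ and $u-x\in N$.

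Centre the coordinates at $-tc$, with the $y$-axis along $-c$. Choose the other basis vectors so short that every $v$ with $-y(v)\ge\frac15\|v\|_\infty>0$ lies in $N$. Finally shrink all basis vectors by a common factor so that $Q\subseteq U$. □

The second lemma builds a convex function from terms of rapidly decreasing size, whose zero sets alternate between two shapes. Alternating sublevel sets are a known source of counterexamples in scalar convex optimization; see [3].

**Lemma 5.2.** *In the setting of Lemma 5.1, suppose that $|g_n|\le\eta_n\to0$. Put $p=(0,1,1,0)$ and $V=\{\|x-p\|_\infty\le\frac1{100}\}$. There are a $C^\infty$ convex function $b$ and indices $n_1<n_2<\cdots$ such that, with*
$$\Delta_j(u,x)=(b+g_{n_j})(u)-(b+g_{n_j})(x),$$
*the following hold.*

*(a) The map $(b,a,z)$ takes its value at $p$ nowhere else.*

*(b) For odd $j$ there is $x_j\in S$ such that $\|u-p\|_\infty\le2/j$ for every $u\in S$ with*
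$$\Delta_j(u,x_j)\le0,\qquad\Delta_j(u,x_j)\le a(u)-a(x_j)+\eta_{n_j}.$$

*(c) For even $j$ and each $x\in V$ there is $u\in S$ with*
$$\Delta_j(u,x)<0,\qquad a(u)\ge a(x)+\eta_{n_j},\qquad z(u)\le z(x)-\eta_{n_j}.$$

*Proof.* Let $\sigma$ be a $C^\infty$ convex function on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Let $\Omega$ be the triangle in the $(y,z)$-plane with vertices $(0,0)$, $(2,0)$ and $(1,1)$. The function
$$b_0=\sigma(-z)+\sigma(z-y)+\sigma(y+z-2)+|w|^2$$
vanishes exactly when $(y,z)\in\Omega$ and $w=0$. For $j\ge1$ put
$$r_j=20^{-j},\qquad\ell_j=y-(-1)^j\frac z2,\qquad q_j=a-r_j\ell_j,$$
$$b_j=b_0+\sum_{i=1}^jc_i\,\sigma(q_i),\qquad b=\lim_jb_j .$$
For any choice of $0<c_i\le2^{-i}$, the function $b$ is nonnegative, convex and $C^\infty$, and $b(p)=0$. The only point of $\Omega$ with $z=1$ is $(1,1)$, so (a) holds.

We make the remaining choices inductively. Given $c_1,\dots,c_j$, we choose $n_j>n_{j-1}$ and then a number $\tau_j\in(0,\eta_{n_j}]$. Each later coefficient is chosen so that $c_i\max_S\sigma(q_i)<2^{-i}\min_{j<i}\tau_j$. This guarantees
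$$0\le b-b_j<\tau_j\quad\text{on }S.\tag{5.2}$$

*Odd $j$.* Put $x_j=(\frac32r_j,1,1,0)$. Then $q_j(x_j)=0$ and $q_i(x_j)<0$ for $i<j$, so $b_j(x_j)=0$. Consider the compact sets
$$A_n=\{u\in S:\ b_j(u)\le3\eta_n,\ a(u)\ge a(x_j)-4\eta_n,\ \|u-x_j\|_\infty\ge1/j\}.$$
Every $u=(a,y,z,w)\in\mathrm{Ls}\,A_n$ satisfies $w=0$, $(y,z)\in\Omega$ and $\frac32\le a/r_j\le y+\frac z2$. Hence
$$0\le1-z\le2(y-1),\qquad0\le a-a(x_j)\le r_j(y-1).$$
Thus $u\in\operatorname{int}Q$ and $1/j\le\|u-x_j\|_\infty\le2(y-1)$. By compactness and (5.1), for all large $n$ we have $g_n>g_n(x_j)$ on $A_n$. Fix such an $n=n_j$. Choose $\tau_j\le\eta_n$ so that $g_n\ge g_n(x_j)+\tau_j$ on $A_n$.

Let $u$ satisfy the two inequalities in (b). By (5.2), $b(x_j)<\tau_j$. The first inequality therefore gives $b_j(u)\le3\eta_n$ and $g_n(u)<g_n(x_j)+\tau_j$. Since $\Delta_j(u,x_j)\ge-3\eta_n$, the second gives $a(u)\ge a(x_j)-4\eta_n$. The bound on $g_n(u)$ shows that $u\notin A_n$, so $\|u-x_j\|_\infty<1/j$. This proves (b).

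*Even $j$.* Put $\kappa=c_j\big(\sigma(r_j)-\sigma(\frac{15}{16}r_j)\big)>0$. Choose $n=n_j$ so that $\eta=\eta_n$ satisfies $\eta\le r_j/16$ and $3\eta<\kappa$. Let
$$v^-=\big(\eta,-\tfrac18,-\tfrac12,0\big),\qquad v^+=\big(\eta,\tfrac12,-\tfrac34,0\big).$$
For $x\in V$, both points $u=x+v^\pm$ lie in $Q$ and have $(y,z)\in\Omega$. So $b_0(u)\le b_0(x)$, and the last two inequalities in (c) hold. By (5.1) and compactness, we can choose $\tau_j\le\eta$ with $g_n(x+v^-)\le g_n(x)-\tau_j$ for all $x\in V$.

If $a(x)\le2r_j$, take $u=x+v^-$. Then $q_j(u)-q_j(x)=\eta-r_j/8<0$. For $i<j$ we have $\ell_i(u)\ge\frac12$, so $q_i(u)\le3r_j-10r_j<0$. Hence $b_j(u)\le b_j(x)$, and (5.2) gives $\Delta_j(u,x)<0$.

If $a(x)>2r_j$, take $u=x+v^+$. Every $\ell_i$ increases by at least $\frac18$, so $q_i(u)\le q_i(x)-r_j/16$ for $i\le j$. Also $q_j(x)\ge r_j$. Convexity of $\sigma$ gives $b_j(u)\le b_j(x)-\kappa$. Hence $\Delta_j(u,x)<-\kappa+\tau_j+2\eta<0$. This proves (c). □

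*Proof of Theorem 5.1. Step 1: reduction to scalar regularizers.* Subtracting a constant vector from $G_n$ does not change any efficient set. By (ii) and (iii), after translations and passage to a subsequence, $G_n$ converges uniformly to a constant compact set $A$. In the vanishing case we take $A=\{0\}$.

Let $\lambda_0\in\Lambda$ have a unique minimizer $y_0$ on $A$. Such a $\lambda_0$ exists in the relative interior of $\Lambda$, because $h_A$ is positively homogeneous and differentiable almost everywhere. If $A=\{0\}$, every $\lambda_0\in\Lambda$ qualifies. The functions
$$g_n=h_{G_n}(\lambda_0,\cdot)-h_A(\lambda_0)$$
are strictly convex and tend uniformly to zero. We claim that, for some $\delta_n\to0$,
$$|h_{G_n}(\lambda,x)-h_A(\lambda)-g_n(x)|\le\delta_n|\lambda-\lambda_0|\qquad(\lambda\in\Lambda,\ x\in S).\tag{5.3}$$

Away from $\lambda_0$ this follows from uniform convergence. It remains to consider sequences $\lambda^n\to\lambda_0$ and $x^n\in S$. For a compact set $A'$, the difference $h_{A'}(\lambda^n)-h_{A'}(\lambda_0)$ lies between the values of $\langle\lambda^n-\lambda_0,\cdot\rangle$ at a minimizer of $\lambda^n$ and at a minimizer of $\lambda_0$ on $A'$. For $A'=A$ and for $A'=G_n(x^n)$, all these minimizers tend to $y_0$. Both differences thus equal $\langle\lambda^n-\lambda_0,y_0\rangle+o(|\lambda^n-\lambda_0|)$, and (5.3) follows.

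*Step 2: the form of the problem.* Given a convex function $b$ and affine functions $a,z$, we construct a convex map with
$$h_F(\lambda,x)=b(x)-\alpha(\lambda)a(x)+\beta(\lambda)z(x)+\gamma(\lambda)\qquad(\lambda\in\Lambda).\tag{5.4}$$
The functions $\alpha,\beta\ge0$ will not depend on $b,a,z$. For some $c>0$ and $\lambda_1\in\Lambda$ they will satisfy
$$\alpha(\lambda_0)=\beta(\lambda_0)=\beta(\lambda_1)=0,\qquad\alpha(\lambda_1)=1,\qquad\alpha(\lambda)+\beta(\lambda)\ge c|\lambda-\lambda_0|.\tag{5.5}$$

In the general case, take $\lambda_0$ in the relative interior of $\Lambda$ and any $\lambda_1\ne\lambda_0$ in $\Lambda$. Let $O$ be a Euclidean ball about $0$ in $\ker\lambda_0$, and put $N(\lambda)=\max_{y\in O}\langle\lambda,y\rangle$. Choose its radius so that $N(\lambda_1)=1$, and take $v\in O$ with $\langle\lambda_1,v\rangle=1$. Since $\lambda-\lambda_0$ annihilates $e\notin\ker\lambda_0$, we have $N(\lambda)\ge c|\lambda-\lambda_0|$ on $\Lambda$. Define
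$$F(x)=b(x)e-\frac{a(x)+z(x)}2\,v+\Big(M+\frac{a(x)-z(x)}2\Big)O,$$
where $M$ makes the last coefficient positive on $S$. Then (5.4) and (5.5) hold with
$$\alpha(\lambda)=\tfrac12\big(N(\lambda)+\langle\lambda,v\rangle\big),\qquad\beta(\lambda)=\tfrac12\big(N(\lambda)-\langle\lambda,v\rangle\big).$$
Moreover $\beta>0$ at $\lambda_0-t(\lambda_1-\lambda_0)$ for small $t>0$.

In the vanishing case with $K=\mathbb R^m_+$, take $e=(1,\dots,1)$ and let $\lambda_0,\lambda_1$ be the first two unit vectors. Then (5.4) and (5.5) hold for
$$F=(b,\ b-a,\ b+z,\ \dots,\ b+z).$$
Here $\beta\not\equiv0$ if $m\ge3$.

*Step 3: divergence.* Apply Lemmas 5.1 and 5.2 with $\eta_n=\max_S|g_n|+2\delta_n/c$, and build $F$ from the resulting $b,a,z$. Put $\Phi_j=F+G_{n_j}$. By (5.3)–(5.5),
$$h_{\Phi_j}(\lambda,u)-h_{\Phi_j}(\lambda,x)=\Delta_j(u,x)-\alpha(\lambda)\big(a(u)-a(x)\big)+\beta(\lambda)\big(z(u)-z(x)\big)+\theta,\tag{5.6}$$
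where $|\theta|\le\eta_{n_j}(\alpha(\lambda)+\beta(\lambda))$.

For odd $j$, the domination property gives $u_j\in\mathrm{Eff}(\Phi_j)$ with $\Phi_j(u_j)\preceq^l\Phi_j(x_j)$. Evaluating (5.6) at $\lambda_0$ and $\lambda_1$ gives the two inequalities of Lemma 5.2(b). Hence $u_j\to p$.

For even $j$ and $x\in V$, the point $u$ of Lemma 5.2(c) makes (5.6) negative for all $\lambda\in\Lambda$. Thus $\Phi_j(u)\prec^l\Phi_j(x)$, and $\mathrm{Eff}(\Phi_j)\cap V=\emptyset$. Convergence in the decision space therefore fails.

Finally, suppose $\beta\not\equiv0$. If $F(x)\sim^lF(p)$, then (5.4) and (5.5) show that $b$, $a$ and $z$ agree at $x$ and $p$. So $x=p$ by Lemma 5.2(a). Along odd $j$ the values $F(u_j)$ tend to $F(p)$. Along even $j$, no cluster point of values at efficient points is even equivalent to $F(p)$. Convergence in the image space fails as well. □

The restriction $m\ge3$ in the last assertion of Theorem 5.1 is necessary.

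**Proposition 5.1.** *Let $K=\mathbb R^2_+$ and $e=(1,1)$. Let $f=(f_1,f_2)$ be convex and $g$ strictly convex, both continuous, and put $E_\varepsilon=\mathrm{Eff}(f+\varepsilon ge)$. Then $f(E_\varepsilon)$ converges as $\varepsilon\downarrow0$, for every $d$.*

*Proof.* By Lemma 2.1 and (2.3), $E_\varepsilon$ is a path joining the minimizers $x_i^\varepsilon$ of $f_i+\varepsilon g$, $i=1,2$. By efficiency, $f_1-f_2$ is least on $E_\varepsilon$ at $x_1^\varepsilon$ and greatest at $x_2^\varepsilon$. By (2.4), the intervals $(f_1-f_2)(E_\varepsilon)$ converge to an interval $I$.

All cluster points of $f(E_\varepsilon)$ lie in $f(\mathrm{WEff}(f))$, and $y_1-y_2$ is injective on this set. Hence $f(E_\varepsilon)$ converges to $\{y\in f(\mathrm{WEff}(f)):y_1-y_2\in I\}$. □

Together with (2.4) and Theorem 4.1, these results give a complete classification.

**Corollary 5.1.** *A vanishing sequence that is convergent for every problem in the stated class exists exactly in the following cases.*

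| Class of problems | Decision space | Image space |
|---|---|---|
| Convex set-valued maps, any $K$ | $d\le2$ or $m=1$ | $d\le2$ or $m=1$ |
| Convex single-valued maps, $K=\mathbb R^m_+$ | $d\le2$ or $m=1$ | $d\le2$ or $m\le2$ |

*In each of these cases, $G_n(x)=\{|x|^2e/n\}$ is such a sequence.*

**Remark 5.1.** If $S$, $K$, $F$ and $G$ are semialgebraic, then $\mathrm{Eff}(F+\varepsilon G)$ converges in every dimension. Indeed, its distance from a fixed point is a bounded semialgebraic function of $\varepsilon$, and so has a limit at $0$. Example 5.1 shows that $C^\infty$ regularity is not enough.

## 6. A universal set-valued regularization

We now show that condition (iii) of Theorem 5.1 cannot be removed. By (2.1), adding a fixed ball to convex values does not change their order, however large the ball is. A large ball leaves room for a small term that oscillates rapidly in $\lambda$. We use this to offer every point of $S$, approximately, as a centre of regularization near every $\lambda$.

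**Theorem 6.1.** *Let $m\ge2$. There are strictly convex maps $G_\varepsilon$, $0<\varepsilon\le1$, depending only on $S$, $K$ and $e$, with $\max_{x,u}d_H(G_\varepsilon(x),G_\varepsilon(u))=O(\varepsilon)$ and with the following property. Suppose that*

*(i) $F$ is a map such that $F(x)+K$ is convex for every $x$;*

*(ii) $\varepsilon_n\downarrow0$, and $F_n$ are maps with $\delta_n=D(F_n,F)=o(\varepsilon_n)$.*

*Then $\mathrm{Eff}(F_n+G_{\varepsilon_n})$ and $\mathrm{WEff}(F_n+G_{\varepsilon_n})$ both converge to $\mathrm{WEff}(F)$. Moreover, for a constant $L$ independent of $n$,*
$$\operatorname{dist}\big(x,\mathrm{Eff}(F_n+G_{\varepsilon_n})\big)^2\le L\varepsilon_n+2\delta_n/\varepsilon_n\qquad(x\in\mathrm{WEff}(F)).\tag{6.1}$$

*Proof.* Fix $\varepsilon$ and a finite $\varepsilon$-net $\{x_i\}$ of $S$. Since $\Lambda$ has no isolated points, it has pairwise disjoint finite $\varepsilon^2$-nets $\Lambda_i$, one for each $i$. A smooth partition of unity on the unit sphere gives a smooth map $c:\mathbb R^m\setminus\{0\}\to S$, constant on rays, with $c=x_i$ on $\Lambda_i$.

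For $x\in S$, consider the positively homogeneous function
$$\lambda\mapsto-M|\lambda|+\varepsilon\langle\lambda,e\rangle\,|x-c(\lambda)|^2.\tag{6.2}$$
At a unit vector $\lambda$, the Hessian of $|\lambda|$ is the projection onto $\lambda^\perp$. The Hessian of the second term annihilates $\lambda$ and is bounded uniformly in $x$ and $\lambda$. So (6.2) is concave for all $x\in S$ once $M=M(\varepsilon)$ is large; this is a standard device of convex geometry [18]. It therefore equals $h_{G_\varepsilon}(\cdot,x)$ for a compact convex set $G_\varepsilon(x)$.

The map $G_\varepsilon$ is strictly convex. Since $c$ takes values in $S$, we also have $d_H(G_\varepsilon(x),G_\varepsilon(u))=O(\varepsilon|x-u|)$, with a constant independent of $M$.

Put $\Phi=F+G_\varepsilon$. We claim that, with $L$ independent of $\varepsilon$,
$$\varepsilon|u-x|^2-L\varepsilon^2\le\psi(\Phi(u),\Phi(x))-\psi(F(u),F(x))\le L\varepsilon\qquad(x,u\in S).\tag{6.3}$$
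The upper bound follows from (2.1). For the lower bound, let $\lambda$ attain the maximum in (2.1) for $\psi(F(u),F(x))$. Choose $\lambda'\in\Lambda$ with $|\lambda'-\lambda|\le\varepsilon^2$ and $|c(\lambda')-x|\le\varepsilon$. Replacing $\lambda$ by $\lambda'$ changes $h_F$ by $O(\varepsilon^2)$, because $F$ is bounded. Also
$$|u-c(\lambda')|^2-|x-c(\lambda')|^2\ge|u-x|^2-2\varepsilon\operatorname{diam}S.$$
Testing (2.1) for $\Phi$ with $\lambda'$ proves (6.3).

Now take $\varepsilon=\varepsilon_n$. Replacing $\Phi$ by $\Phi_n=F_n+G_{\varepsilon_n}$ changes $\psi$ by at most $2\delta_n$. If $x\in\mathrm{WEff}(\Phi_n)$, then (6.3) gives $\psi(F(u),F(x))\ge-L\varepsilon_n-2\delta_n$ for all $u$. Hence $\mathrm{Ls}\,\mathrm{WEff}(\Phi_n)\subseteq\mathrm{WEff}(F)$.

Conversely, let $x\in\mathrm{WEff}(F)$, and choose $u\in\mathrm{Eff}(\Phi_n)$ with $\Phi_n(u)\preceq^l\Phi_n(x)$. Since $\psi(F(u),F(x))\ge0$, the lower bound in (6.3) gives $\varepsilon_n|u-x|^2\le L\varepsilon_n^2+2\delta_n$. This proves (6.1) and the lower convergence. □

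**Remark 6.1.** Inequality (6.3) shows that the exact solutions of $F+G_\varepsilon$ behave like the approximate and quasi solutions of $F$ introduced by Loridan [16]. The new point is that one additive, strictly convex, problem-independent term has this effect. Condition (i) holds for every single-valued $F$, so Theorem 6.1 covers all continuous vector problems on $S$. When $d\ge3$, Theorem 5.1 shows that the diameters of the values of any such regularizers must tend to infinity.

## 7. Conclusion

Adding a strictly convex term brings a convex set optimization problem within the stability theory of [13]. We have determined when such a term can be removed again with convergence of the solution sets for every convex problem. With a vanishing, problem-independent term, this is possible exactly when there are at most two variables or the image space is one-dimensional. In all other dimensions it becomes possible if one admits asymptotically constant set-valued terms whose diameters tend to infinity.

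The obstruction concerns regularizers chosen before the problem is known. It does not cover regularizers or ordering cones chosen from the objective map. It would also be of interest to characterize the individual problems in three or more variables for which Tikhonov regularization converges.
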